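\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Hiding the Best Object in a Stackelberg Secretary Game:\\
The Threshold is $1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Ramsey's Stackelberg version of the secretary problem, a player sees only the
objects left by earlier players and cannot compare them with the objects taken.
Suppose that $k$ earlier players, who observe relative ranks and use arbitrary,
possibly coordinated, strategies, leave the best of $N$ objects with probability
at least $p$. How small can the next player's optimal probability of selecting it
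be? We assume that he knows their strategies and the current moment, and we let
$N\to\infty$ first. The answer changes at $p=1/e$. For $0<p\le 1/e$, the least
possible value is asymptotic to $C(p)/\sqrt k$ as $k\to\infty$, where $C(p)$ is
explicit and $C(1/e)=1/(e\sqrt2)$. For $p=1/e+\eps$, it lies within absolute
constant factors of $k^{-1/2}+\eps/\ln(1/\eps)$. Thus a long queue of earlier
players can leave the best object and make it almost impossible to identify if
and only if $p\le 1/e$. When the earlier players observe i.i.d.\ values from a
known continuous distribution, the threshold moves to $0.580164\ldots$
\end{abstract}

\section{Introduction}

The classical secretary problem asks a decision maker to stop on the best of $N$
objects that arrive in random order, when only relative ranks are observed. It is
optimal to accept the first relatively best object from some moment $n^*$
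onwards. Both $n^*/N$ and the optimal probability of success $u_N$ tend to
$e^{-1}$, and $u_N\ge e^{-1}$ for every $N$ (Gilbert and Mosteller 1966; Bruss
2003). If the decision maker observes i.i.d.\ values from a known continuous
distribution, the limiting probability of success is $\gamma=0.580164\ldots$ (see
Samuels 1991).

Many games have been built on this problem by giving the players an order of
priority. Enns and Ferenstein (1987) treat two players. Karlin and Lei (2015)
derive equilibria for any number of ranked employers, and Ezra \textit{et al.}
(2021) allow selections to be deferred. In the model of Skarupski and Szajowski
(2023), the player with priority observes values and the other observes ranks.

Ramsey (2024) studies a hierarchy in which priority also affects information.
Every player wants the best of all the objects, but an object that has been taken
is never shown to later players. An object may therefore be the best that a
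player has seen without being the best so far. At equilibrium Player 1 leaves the
best object with probability about $0.632$, and Ramsey places the limiting value
to Player 2 between $0.199217$ and $0.199548$. He also formulates the game with
more players.

A late player in this game can fail for two reasons. The best object may have
been taken, or it may reach him without his recognizing it. This article asks how
serious the second obstacle can be. \emph{If the earlier players leave the best
object with probability $p$, what probability of obtaining it can the next player
count on?} We place no restriction on the motives of the earlier players. Lower
bounds therefore apply to equilibrium play and to any other behaviour.

Several lines of work are related to this question. Smith (1975) and Tamaki
(1991) let applicants be unavailable at random. Hill and Krengel (1991) let an
opponent choose the number of objects, and Bradac \textit{et al.} (2020) let an
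opponent place some objects in the sequence. Hahn \textit{et al.} (2022) study a
sender who observes the applicants and influences the decision maker by signals.
Here the earlier players can act only by removing objects, and they do so without
knowing the future. We have not found the resulting trade-off in the literature.

If the late player could compare objects with those taken, then any $p>0$ would
guarantee him a positive reward, however many players preceded him (see Section
\ref{sec:aux}). In Ramsey's game this is true exactly when $p>e^{-1}$. For
$p\le e^{-1}$ we find the sharp asymptotics of the guaranteed reward, which is of
order $k^{-1/2}$ when there are $k$ earlier players. For $p=e^{-1}+\eps$ we
determine the reward up to constant factors, uniformly in $k$ and $\eps$. In both
results $N\to\infty$ first.

The reason for the threshold is as follows. By removing good objects, the earlier
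players can make many inferior objects look relatively best. One object that
really is the best so far can be concealed among these decoys. Once it has been
left, however, only objects that beat it can serve as decoys, and these are
scarce. The earlier players thus have essentially one attempt at leaving the best
object, and so they face a secretary problem of their own.

Our decoys are selected by acceptance windows, as in the sequential selection of
a monotone subsequence (Samuels and Steele 1981; see also Peng and Steele 2016).
The matching bound on their number adapts the standard bound for sequential
selection under a sum constraint (Coffman \textit{et al.} 1987; Bruss and
Robertson 1991). Describing a stopping rule by its probabilities of stopping at
each moment follows Buchbinder \textit{et al.} (2014).

Section \ref{sec:aux} defines the problem and gives three lemmas. Section
\ref{sec:sub} treats $p\le e^{-1}$ and Section \ref{sec:super} treats $p>e^{-1}$.
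Section \ref{sec:full} considers earlier players who observe values, and Section
\ref{sec:concl} lists some open questions. Two concentration arguments are given
in the appendix.

\section{The Auxiliary Problem of the Last Player}\label{sec:aux}

The $N$ objects appear in uniformly random order. Let $R_n$ be the rank of object
$n$ among the first $n$, with rank 1 the best. The $R_n$ are independent and
$R_n$ is uniform on $\{1,\dots,n\}$. Object $n$ is a \emph{record} if $R_n=1$.
The best object appears at moment $B$.

At moment $n$, object $n$ is shown to Players $1,\dots,k+1$ in turn until one of
them takes it. Each player may take one object, knows the current moment, and can
compare only the objects shown to him or her. This is the moment-by-moment
reading of the game in Ramsey (2024). Players $1,\dots,k$ may share a source of
randomness. Player $k+1$, the \emph{follower}, knows their strategies but does
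not observe this source. He wins if he takes object $B$.

An object is \emph{left} if it reaches the follower, and \emph{removed}
otherwise. A left object is a \emph{candidate} if it beats all the objects left
before it. Every left record is a candidate. A candidate that is not a record is
a \emph{decoy}. Given the follower's earlier observations, all candidates at
moment $n$ look the same to him.

A \emph{procedure} decides at each moment $n$ whether to remove object $n$, using
$R_1,\dots,R_n$ and the coins tossed so far. Let $\F_n$ be the $\sigma$-field
generated by this information. A \emph{$k$-filter} is a procedure that never
removes more than $k$ objects.

\begin{lemma}\label{lem:filter}
The removal rules that Players $1,\dots,k$ can implement are exactly the
$k$-filters.
\end{lemma}

\begin{proof}
Any strategies of these players define a $k$-filter. Conversely, given a
$k$-filter, let Player $i$ simulate it and carry out its $(k+1-i)$-th removal, if
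there is one. Up to and including that moment, Players $1,\dots,i-1$ take
nothing. Hence Player $i$ sees every object and her simulation is correct.
\end{proof}

For a filter $F$, let $s(F)$ be the probability that the best object is left, and
let $v(F)$ be the follower's optimal probability of winning. Define
\[
v_{N,k}(p)=\inf\{v(F): F\text{ is a $k$-filter and } s(F)\ge p\}.
\]
We write $v_k(p)$ for either the lower or the upper limit of $v_{N,k}(p)$ as
$N\to\infty$. Every statement about $v_k(p)$ holds for both. Clearly $v_k(p)$ is
non-decreasing in $p$ and non-increasing in $k$. In the proofs, $N$ is large in
terms of all the other parameters, and $o(1)$ refers to $N\to\infty$.

\begin{example}
Let $N=3$ and $k=2$. Remove object 1, leave object 2, and remove object 3 if and
only if object 2 was a record. The best object is left when the absolute ranks
are $213$, $312$ or $231$, so $s=1/2$. A follower who could compare object 2 with
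object 1 would win in all three cases. Our follower cannot tell whether object 2
is a decoy. He wins with probability $1/3$ by accepting it and $1/6$ by waiting,
so $v=1/3$.
\end{example}

All our strategies for the follower have the following form.

\begin{lemma}\label{lem:charge}
Suppose that the follower computes a \emph{charge} $c_n\ge0$ from his
observations before moment $n$. Let $\Sigma$ be the sum of $c_n$ over the moments
at which candidates appear. Then, for any $\Lambda>0$,
\[
\Lambda\, v(F)\ge E[c_B;\ B\text{ is left},\ \Sigma\le\Lambda].
\]
\end{lemma}

\begin{proof}
The follower draws $U$ uniformly from $[0,\Lambda]$ and accepts the first
candidate at which the running sum of the candidates' charges reaches $U$. If
$\Sigma\le\Lambda$, a candidate at moment $n$ is accepted with probability
$c_n/\Lambda$.
\end{proof}

\textbf{Note.} Suppose the follower could compare objects with those removed. He
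could then apply Lemma \ref{lem:charge} to left records only, with charge 1 after
moment $pN/4$ and $\Lambda=(4/p)\ln(4/p)$. The expected number of records after
that moment is $\ln(4/p)+o(1)$. By Markov's inequality, he would win with
probability at least $p/(2\Lambda)-o(1)$ for every $k$.

The next lemma shows that a second left record cannot be hidden well.

\begin{lemma}\label{lem:two}
Let $0<\delta<1$ and let $\tau$ be the first moment after $\delta N$ at which a
record is left ($\tau=\infty$ if there is none). Then
\[
s(F)\le P(\tau=B)+\delta+2\sqrt{v(F)/\delta}.
\]
This holds whatever information is used to make the removals.
\end{lemma}

\begin{proof}
Let $Nc_n$ be the time from the last candidate before $n$ (or from moment 0) to
$n$. Then $\Sigma\le1$, so Lemma \ref{lem:charge} gives
$P(B\text{ is left},\,c_B>\eta)\le v(F)/\eta$ for every $\eta>0$.

Suppose that $B>\tau$ and $c_B\le\eta$. The last candidate before $B$ appears at
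a moment $m\ge\tau$ with $m<B\le m+\eta N$, and it beats the first
$d=\lfloor\delta N\rfloor$ objects. For fixed $d<m<n$, the probability that $B=n$
and that object $m$ beats the first $d$ objects is $1/(N(d+1))$. There are at
most $\eta N^2$ relevant pairs, so $P(B>\tau,\,c_B\le\eta)\le\eta/\delta$.

Finally, $P(B\le\delta N)\le\delta$. Adding these bounds and optimizing over
$\eta$ proves the lemma.
\end{proof}

In the upper bounds below we construct procedures that exceed $k$ removals with
small probability. Cancelling all removals after the $k$-th turns such a
procedure into a $k$-filter. This does not decrease $s$, and it increases $v$ by
at most the probability of exceeding $k$ removals.

\section{Asymptotics of the Value when $p\le e^{-1}$}\label{sec:sub}

\begin{theorem}\label{thm:sub}
Let $0<p\le e^{-1}$ and define $\theta\ge0$ by $\theta/\sinh\theta=ep$, with
$\theta=0$ when $p=e^{-1}$. Then
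\[
\lim_{k\to\infty}\sqrt k\,v_k(p)=C(p):=
\frac{\sqrt{2\theta-1+e^{-2\theta}}}{2e\sinh\theta},
\]
where $C(e^{-1})=1/(e\sqrt2)$ is defined by continuity.
\end{theorem}

\begin{table}[h]
\centering
\caption{The constant in Theorem \ref{thm:sub}}
\begin{tabular}{lllll}
\toprule
$\theta$ & 0 & 1 & 2 & 3\\
\midrule
$p$ & 0.3679 & 0.3130 & 0.2029 & 0.1102\\
$C(p)$ & 0.2601 & 0.1668 & 0.0881 & 0.0411\\
\bottomrule
\end{tabular}
\end{table}

For $p<e^{-1}$, both the filter and the follower's strategy are built from
\[
a=e^{-1-\theta},\qquad \beta=\frac1{e\sinh\theta}=\frac{2a}{1-e^2a^2},\qquad
g(t)=\left(1-\frac{a}{\min\{t,e^{-1}\}}\right)^+ .
\]
Direct integration gives
\[
\int_a^1\frac{g(t)}t\,dt=\theta,\qquad
I:=\int_a^1\frac{g(t)^2}t\,dt=\theta-\frac{1-e^{-2\theta}}2 .
\]
Consequently,
\begin{equation}\label{eq:ids}
p=\beta\theta,\qquad p-a=\beta I,\qquad C(p)=\beta\sqrt{I/2}.
\end{equation}

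\subsection{An upper bound on the value to the follower}

The first lemma below clears the best objects from an initial segment. The second
produces decoys at a prescribed rate. Both are proved in the appendix.

\begin{lemma}\label{lem:clear}
Let $1\le m\le k$ and $n_0\ge k^2$. There is a procedure on the first $n_0$
objects which, with probability $1-O(1/k)$, removes the best $m$ of them and
makes at most $m+k^{3/4}$ removals.
\end{lemma}

\begin{lemma}\label{lem:decoy}
Let $n_0/N\to a\in(0,1)$. Let $\omega\ge0$ be continuous on $[0,1]$ and suppose
that
\[
\int_a^1\frac{\omega(t)^2}{2t}\,dt=1-3\eta,\qquad \eta>0 .
\]
Put $w_n=\lceil\sqrt k\,\omega(n/N)\rceil$. For large $k$ there are a procedure
and a stopping time $\sigma\ge n_0$ with the following properties.
\begin{description}
\item[a)] If $n_0<n\le\sigma$, then object $n$ is removed if it is a record, and
it is a decoy with conditional probability at least $w_n/n$ given $\F_{n-1}$.
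\item[b)] With probability $1-O(1/k)$, we have $\sigma\ge N$, the best of the
first $n_0$ objects is removed, and there are at most $(1-\eta)k$ removals.
\end{description}
\end{lemma}

We first choose the record that is to be left. Let $p<e^{-1}$ and put
$f=\beta g$. On $[a,1]$ define
\[
S(t)=\frac{f(t)}t+\frac{\beta a}2\left(t^{-2}-e^2\right)^+,\qquad
\pi(t)=\frac{f(t)}{tS(t)} .
\]
Then $S>0$, $0\le\pi\le1$, $S(a)=1$ and $S'(t)=-f(t)/t^2=-\pi(t)S(t)/t$.

Let $n_0=\lfloor aN\rfloor$. Mark a record at moment $n>n_0$ with probability
$\pi_n=\pi(n/N)$, using a fresh coin, and let $\tau$ be the moment of the first
marked record. Put
\[
S_n=P(\tau>n)=\prod_{j=n_0+1}^n(1-\pi_j/j).
\]
By the differential equation for $S$, we have $S_n/S(n/N)\to1$ uniformly in
$n>n_0$. Hence
\begin{equation}\label{eq:rate}
\frac nN S_n\pi_n=(1+o(1))f(n/N)\qquad\text{uniformly in } n>n_0,
\end{equation}
and
\[
P(\tau=B)=\frac1N\sum_{n>n_0}S_{n-1}\pi_n\longrightarrow
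\int_a^1\frac{f(t)}t\,dt=p.
\]

If $p=e^{-1}$, take instead $a=e^{-1}$, $n_0=n^*-1$, $\pi_n=1$ and
$f\equiv e^{-1}$. Then \eqref{eq:rate} still holds, and
$P(\tau=B)=u_N\ge e^{-1}$. In both cases $\int_a^1 f(t)^2/(2t)\,dt=C(p)^2$.

Fix $0<\kappa<1/C(p)$. Before moment $\tau$, run the procedure of Lemma
\ref{lem:decoy} with $\omega=\kappa f$. Leave object $\tau$, and afterwards
remove exactly the objects that beat it. These all beat the first $n_0$ objects,
so there are more than $\eta k$ of them with probability at most
$(1-n_0/N)^{\eta k}$. Thus, outside an event of probability $O(1/k)$, there are
at most $k$ removals and the follower can win only if $\tau=B\le\sigma$.

Fix a pure strategy of the follower, and let $T$ be the moment at which he stops.
For $n>n_0$, let $A_n\in\F_{n-1}$ be the event that $\tau,\sigma,T\ge n$ and that
he would accept a candidate at moment $n$. His probability of winning is at most
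\begin{equation}\label{eq:win}
\sum_{n>n_0}P(A_n)\frac{\pi_n}N+O(1/k).
\end{equation}
On $A_n$ he also accepts a decoy, so $P(T=n<\tau)\ge P(A_n)w_n/n$. The process
$\ind\{\tau>n\}/S_n$, $n\ge n_0$, is a martingale with mean 1. Optional stopping
gives
\[
\sum_{n>n_0}P(A_n)\frac{w_n}{nS_n}\le\sum_{n>n_0}\frac{P(T=n<\tau)}{S_n}\le1 .
\]
By \eqref{eq:rate},
\[
\frac{\pi_n}N\le\frac{1+o(1)}{\kappa\sqrt k}\cdot\frac{w_n}{nS_n}.
\]
Therefore \eqref{eq:win} is at most $(1+o(1))/(\kappa\sqrt k)+O(1/k)$.

The resulting filter has $s\ge P(\tau=B)$. If $p=e^{-1}$, this is at least $p$.
If $p<e^{-1}$, apply the construction with some $p'\in(p,e^{-1})$ in place of
$p$, so that $s\ge p$ for large $N$. Let $\kappa$ increase to its upper limit,
and let $p'\downarrow p$. This gives $\limsup_k\sqrt k\,v_k(p)\le C(p)$.

\subsection{A lower bound on the value to the follower}

By monotonicity in $p$ and the continuity of $C$, it suffices to treat
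$p<e^{-1}$. The follower uses the charges $c_n=g(n/N)$.

\begin{lemma}\label{lem:count}
Uniformly over $k$-filters, $P(\Sigma>\sqrt{2kI}+k^{1/3})=O(k^{-1/6})$.
\end{lemma}

\begin{proof}
Let $D_n$ be the number of objects among the first $n$ that beat every object
left up to moment $n$. Put $\Delta_n=D_{n-1}+1-R_n$. If object $n$ is a
candidate, then $\Delta_n\ge0$ and $D_n=D_{n-1}-\Delta_n$. A removal increases
$D$ by at most 1, and any other object leaves $D$ unchanged. Since $D_0=0$ and
$D_N\ge0$, the sum of $\Delta_n$ over the candidates is at most $k$.

Let $\mu=\sqrt{I/(2k)}$. It follows that
\[
\Sigma\le\mu k+\sum_n\zeta_n,\qquad
\zeta_n=(c_n-\mu\Delta_n)^+\,\ind\{\Delta_n\ge0\}\in[0,1].
\]
Given $\F_{n-1}$, the variable $\Delta_n$ takes each integer value with
probability at most $1/n$. Hence
\[
\sum_nE[\zeta_n\mid\F_{n-1}]\le\sum_n\frac1n\left(c_n+\frac{c_n^2}{2\mu}\right)
=\theta+\frac I{2\mu}+o(1).
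\]
The same quantity, which is $O(\sqrt k)$, bounds the variance of the martingale
$\sum_n(\zeta_n-E[\zeta_n\mid\F_{n-1}])$. Since $\mu k+I/(2\mu)=\sqrt{2kI}$,
Chebyshev's inequality completes the proof.
\end{proof}

Let $F$ be a $k$-filter with $s(F)\ge p$. We may assume that $v(F)\le k^{-1/4}$.
Take $\tau$ as in Lemma \ref{lem:two}, with $\delta=k^{-1/12}$. Then
\[
P(\tau=B)\ge p-3k^{-1/12}.
\]

We have $1-g(t)\le a/t$ for $t\le e^{-1}$, and a record at moment $n$ is the best
object with conditional probability $n/N$. For $t>e^{-1}$ we have $1-g(t)=ae$.
Moreover, $P(\tau=B,\ \tau>N/e)\le u_NP(\tau>N/e)$, because $\tau$ is a stopping
time and the later relative ranks are independent of $\F_{\lfloor N/e\rfloor}$.
Therefore
\[
E[1-c_B;\ \tau=B]\le aP(\tau\le N/e)+aeu_NP(\tau>N/e)\le a+o(1).
\]
Since $c_B\le1$, Lemmas \ref{lem:charge} and \ref{lem:count} now give
\[
(\sqrt{2kI}+k^{1/3})\,v(F)\ge p-a-O(k^{-1/12})-o(1).
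\]
By \eqref{eq:ids}, $(p-a)/\sqrt{2I}=C(p)$. This proves Theorem \ref{thm:sub}.
\qed

\section{The Value when $p>e^{-1}$}\label{sec:super}

\begin{theorem}\label{thm:super}
There are absolute constants $C_1,C_2>0$ such that, for all $k\ge1$ and
$0<\eps\le1-e^{-1}$,
\[
C_1\left(\frac1{\sqrt k}+\frac{\eps}{\ln(1/\eps)}\right)\le v_k(e^{-1}+\eps)\le
C_2\left(\frac1{\sqrt k}+\frac{\eps}{\ln(1/\eps)}\right).
\]
Moreover,
$\liminf_{N\to\infty}v_{N,N}(e^{-1}+\eps)\ge C_1\eps/\ln(1/\eps)$, so this part
of the lower bound needs no limit on the number of removals.
\end{theorem}

Together with Theorem \ref{thm:sub}, this shows that $v_k(p)\to0$ as $k\to\infty$
if and only if $p\le e^{-1}$. The value stays of order $k^{-1/2}$ until $\eps$
reaches order $k^{-1/2}\ln k$.

\subsection{An upper bound on the value to the follower}

Decoys that arrive at a rate of order $w$ are sometimes separated by gaps of
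order $(\ln w)/w$. A second record that follows the first within such a gap can
therefore be left as well. Put
\[
w^*=\frac{\ln(1/\eps)}{400\eps},\qquad
w=\left\lfloor\min\{\sqrt k/5,\ w^*\}\right\rfloor .
\]
If $w$ is below any fixed constant, the upper bound follows from $v\le1$. We may
thus assume that $w$ is large, and it suffices to construct a filter with
$s\ge e^{-1}+\eps$ and $v=O(1/w)$. Let
\[
n_0=n^*-1,\qquad m=\lfloor k/5\rfloor,\qquad
\ell=\left\lfloor\frac{m\ln w}{4w}\right\rfloor .
\]

Apply Lemma \ref{lem:clear} to the first $n_0$ objects. Call a later object
\emph{good} if it beats the $m$-th best of the first $n_0$. Label the good
objects $m,m+1,\dots,M$ in order of appearance. Let $\mathcal G$ be generated by
$R_1,\dots,R_{n_0}$, the moments of the good objects, and the relative ranks of
all the other objects. Given $\mathcal G$, the relative ranks of the good objects
are independent, and that of good object $i$ is uniform on $\{1,\dots,i\}$.

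The number of the best $j$ objects that lie among the first $n_0$ is
hypergeometric with mean $(e^{-1}+o(1))j$. Hence, by Hoeffding's inequality,
\begin{equation}\label{eq:M}
5m/2\le M\le4m
\end{equation}
except with probability exponentially small in $m$.

After moment $n_0$, the procedure leaves every object that is not good. It
removes every good object, with the following exceptions.
\begin{description}
\item[i)] It leaves the first good object that is a record.
\item[ii)] It leaves the next record if its label exceeds that of the first by at
most $\ell$.
\item[iii)] Before the record in i), it leaves up to $4w$ decoys. The $j$-th is
the first good object after the $(j-1)$-th whose relative rank lies in
$(m-jw,\ m-(j-1)w]$.
\end{description}
These windows do not contain rank 1, since $m>4w^2$. Suppose that \eqref{eq:M}
and the conclusion of Lemma \ref{lem:clear} hold. This is a
$\mathcal G$-measurable event of probability $1-O(1/k)$. There are then at most
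$k$ removals. The rank of an object can only increase with time, so every good
object that is left is a candidate. It follows that the follower's observations
are determined by $\mathcal G$ and the labels of the good objects left.

\emph{The probability of leaving the best object.} The record in i) is the best
object with probability $u_N\ge e^{-1}$. Let $m\le i<2m$ and $i<j\le i+\ell$.
Given $\mathcal G$ and \eqref{eq:M}, the probability that $i$ and $j$ are the
only records among the good objects is
\[
\frac{m-1}M\cdot\frac1{(i-1)(j-1)}\ge\frac1{25m^2}.
\]
In that case the record in ii) is the best object. There are $m\ell$ such pairs,
and \eqref{eq:M} has probability at least $1/2$. Thus
\[
s-e^{-1}\ge\frac{\ell}{50m}\ge\frac{\ln w}{400w}\ge\frac{\ln w^*}{400w^*}\ge\eps .
\]
The last step uses $w^*\ge1/\eps$, which holds when $w^*$ is large.

\emph{The probability that the follower wins.} Condition on $\mathcal G$, within
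the event above, and fix a pure strategy. The number of decoys in iii) is
dominated by a sum of independent indicators with mean at most
$w\sum_{i=m}^{4m}1/i\le2w$. So it is at most $4w-2$, except with probability
$O(1/w)$.

Fix a label $i$ and a list of at most $4w-2$ smaller labels. Let $\rho$ be the
probability that these are exactly the good objects left before $i$ and that none
of them is a record. We compare continuations that look the same to the follower.

First, a record at $i$ has probability $\rho/i$, whereas a decoy at $i$ has
probability $\rho w/i$. Second, let $i<j\le i+\ell$. Successive records at $i$
and $j$ have probability at most $\rho/(ij)$. Successive decoys at $i$ and $j$
have probability
\[
\frac{\rho w^2}{ij}\prod_{i<l<j}\left(1-\frac{w+1}l\right)
\ge\frac{\rho w^2}{ij}\,e^{-4w\ell/m}\ge\frac{\rho w}{ij}.
\]
In each comparison, sum over the histories at which the follower stops. The
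corresponding events involving decoys are disjoint. Hence he accepts each of the
records in i) and ii) after such a list with probability at most $1/w$. No other
object that is left can be the best. Thus $v=O(1/w)+O(1/k)=O(1/w)$, as required.

\subsection{A lower bound on the value to the follower}

Theorem \ref{thm:sub} and monotonicity in $k$ give
$\inf_k\sqrt k\,v_k(e^{-1})>0$. It therefore remains to prove the last assertion
of Theorem \ref{thm:super}. Let $F$ be any procedure with $s(F)\ge e^{-1}+\eps$.
We construct charges with
\begin{equation}\label{eq:goal}
\Sigma=O(\ln(1/\eps))\ \text{ always},\qquad
E[1-c_B;\ B\text{ is left}]\le e^{-1}+\eps/2 .
\end{equation}
Then $E[c_B;\ B\text{ is left}]\ge\eps/2$, and Lemma \ref{lem:charge} gives the
result.

Let $b=\lceil(e^{-1}+\eps/4)N\rceil$. For $b\le n\le N$ define
\[
x_n=1-\sum_{i=n}^{N-1}\frac1i,\qquad z_n=\frac nN(1-x_n).
\]
Here $z_n$ is the probability that the first record after moment $n$ is the best
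object, and
\begin{equation}\label{eq:z}
z_{n-1}=\frac1N+\left(1-\frac1n\right)z_n .
\end{equation}
The sequence $x_n=1+\ln(n/N)+o(1)$ is increasing and lies in $[\eps/4,1]$.

Let $0<\phi\le\eps^2$ be a parameter and $K$ an absolute constant, both chosen
below. Put $L_n=\ln(1/\phi)+1/x_n$. This sequence is decreasing, and
\begin{equation}\label{eq:L}
\frac1N\sum_{n>b}L_n\le\ln(1/\phi)+\ln(4/\eps)+o(1).
\end{equation}

The charge restarts from zero after each candidate and grows until it reaches 1.
Its speed is governed by a second quantity $\Phi_n$. Set $c_n=0$ for $n\le b$,
and $\Phi_b=\phi$. For $n>b$, let $\bar c_n=0$ if object $n-1$ was a candidate,
and $\bar c_n=c_{n-1}$ otherwise. Define
\begin{gather*}
d_n=\frac{\phi+\min\{\bar c_n,x_n\}}N\,\ind\{\bar c_n<1\},\\
c_n=\bar c_n+\ln\left(1+\frac{d_n}{\Phi_{n-1}}\right),\qquad
\Phi_n=(\Phi_{n-1}+d_n)\,e^{-3KL_n/N}.
\end{gather*}
The follower knows these quantities before moment $n$. We have $\Phi_n\le2$, and
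by \eqref{eq:L}, $\Phi_n$ is bounded below by a positive number that does not
depend on $N$. For large $N$, therefore, $d_n/\Phi_{n-1}\le1$ and $c_n\le2$. In
particular, $\Phi$ grows by a factor of at most $e^2$ from one candidate to the
next. Also,
\begin{equation}\label{eq:total}
\Sigma\le\sum_{n>b}\ln\left(1+\frac{d_n}{\Phi_{n-1}}\right)
=\ln\frac{\Phi_N}\phi+\frac{3K}N\sum_{n>b}L_n=O(\ln(1/\phi)).
\end{equation}

\begin{lemma}\label{lem:after}
The absolute constant $K$ can be chosen so that the following holds for large
$N$. Suppose either that $n=b$ and the best of the first $b$ objects was left, or
that $n>b$ and object $n$ is a left record. Then
\[
P(B>n,\ c_B<1\mid\F_n)\le K\Phi_nL_n .
\]
\end{lemma}

\begin{proof}
We first bound the time that the charge needs to reach 1. Let $m$ be either $b$
or the moment of a later candidate. As long as no further candidate has appeared
and the charge is below 1, we have $\Phi\le e\Phi_m$. Recall that
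$\ln(1+y)\ge y/2$ on $[0,1]$. So in a block of $\lceil2eN\Phi_m\rceil$ such steps
the charge rises from $c$ to at least $c+\phi+\min\{c,x_m\}$. Thus $c+\phi$ at
least doubles in each block until $c\ge x_m$. After that, $c$ gains at least
$x_m$ per block. Hence there is an absolute constant $K_0$, not depending on $K$,
such that
\begin{equation}\label{eq:recover}
j>m,\quad c_j<1,\quad\text{no candidate in }(m,j)
\quad\Longrightarrow\quad j-m\le K_0N\Phi_mL_m .
\end{equation}

The lemma is trivial for $n=N$, so let $n<N$. Let $H$ be the number of later
objects that beat all of the first $n$. For $j\ge1$,
\[
P(H\ge j\mid\F_n)\le(1-n/N)^j\le(1-n/N)(2/3)^{j-1}.
\]
Given $\F_n$ and $H$, the moments of these objects form a uniform $H$-subset of
$\{n+1,\dots,N\}$. Their relative order is uniform and independent of this
subset. Let $Y$ be the length of the longest subsequence of these objects in
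which each beats the one before. Counting such subsequences gives
\[
E[e^{2Y}\mid\F_n,H]\le\sum_{j\ge0}\binom Hj\frac{e^{2j}}{j!}
\le\sum_{j\ge0}\frac{(e\sqrt H)^{2j}}{(j!)^2}\le e^{2e\sqrt H}.
\]

The candidates after moment $n$ form such a subsequence. Suppose that $B>n$ and
$c_B<1$. Let $m$ be the last candidate moment in $(n,B)$, or $m=n$ if there is
none. Then $\Phi_m\le e^{2Y}\Phi_n$, and \eqref{eq:recover} gives
\[
B-m\le h:=K_0Ne^{2Y}\Phi_nL_n .
\]
In particular, among $n$ and the $H$ moments, the spacing that ends at $B$ is at
most $h$. The relative order determines both $h$ and which spacing this is. The
spacings are exchangeable, so a given one is at most $h$ with probability at most
$Hh/(N-n)$. Taking expectations proves the lemma with
\[
K=K_0\sum_{j\ge1}j\,e^{2e\sqrt j}(2/3)^{j-1}<\infty. \qedhere
\]
\end{proof}

Let $\tau=b$ if the best of the first $b$ objects is left. Otherwise let $\tau$
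be the first moment after $b$ at which a record is left, with $\tau=\infty$ if
there is none. Put $W=(1-c_B)\ind\{B\text{ is left}\}$. Then
\[
W\le\ind\{\tau=b,\ B\le b\}+(1-c_B)\ind\{\tau=B>b\}+\ind\{B>\tau,\ c_B<1\}.
\]
On $\{\tau=\infty\}$ we have $W=0$. On $\{\tau\le N\}$, Lemma \ref{lem:after}
gives $E[W\mid\F_\tau]\le G_\tau$, where
\[
G_n=\frac nN(1-c_n)+K\Phi_nL_n .
\]
For $b\le n\le N$, define $Z_n=G_\tau$ if $\tau\le n$, and $Z_n=z_n+\Phi_n$
otherwise. Thus $E[W]\le E[Z_N]$.

If $\tau<n$, then $Z_n=Z_{n-1}$. Suppose that $\tau\ge n>b$. If object $n$ is not
a record, then $Z_n=z_n+\Phi_n$. If it is a record, then, whether it is left or
removed,
\[
Z_n\le\frac nN\left(1-\min\{c_n,x_n\}\right)+\Phi_n+K\Phi_nL_n .
\]
Since $n\ge N/3$, we have $1+KL_n/n\le e^{3KL_n/N}$. Using \eqref{eq:z} and then
$\bar c_n\le c_n$, we obtain
\begin{align*}
E[Z_n\mid\F_{n-1}]
&\le z_{n-1}-\frac{\min\{c_n,x_n\}}N+\Phi_n\left(1+\frac{KL_n}n\right)\\
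&\le z_{n-1}-\frac{\min\{c_n,x_n\}}N+\Phi_{n-1}+d_n\ \le\ Z_{n-1}+\frac\phi N .
\end{align*}
Summing over $n$ gives
\[
E[W]\le E[Z_b]+\phi\le\frac bN+K\phi\left(\ln\frac1\phi+\frac4\eps\right)+2\phi .
\]
Take $\phi$ to be a sufficiently small absolute multiple of $\eps^2$. The last
two terms then sum to at most $\eps/8$, so $E[W]\le e^{-1}+\eps/2$ for large $N$.
Together with \eqref{eq:total}, this establishes \eqref{eq:goal} and proves
Theorem \ref{thm:super}. \qed

\section{Earlier Players with Full Information}\label{sec:full}

Suppose now that the objects have i.i.d.\ values from a known continuous
distribution. The earlier players observe the values of the objects shown to
them, while the follower still observes only ranks. Lemma \ref{lem:filter}
remains true for filters that use the values seen so far. Let $\hat v_k(p)$ be
the analogue of $v_k(p)$. The threshold is again the value of the best choice
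problem under the information of the earlier players.

\begin{theorem}\label{thm:full}
If $p<\gamma$, then $\hat v_k(p)\to0$ as $k\to\infty$. If $\gamma<p\le1$, then
$\hat v_k(p)\ge(p-\gamma)^3/27$ for every $k$.
\end{theorem}

\begin{proof}
The moment $\tau$ in Lemma \ref{lem:two} is a stopping time based on the values,
so $P(\tau=B)\le\gamma+o(1)$. Taking $\delta=(p-\gamma)/3$ gives the second
assertion.

For the first, we may assume that the values $X_n$ are uniform on $[0,1]$ and
that smaller values are better. Let $\tau$ be an optimal rule in the full
information best choice problem, taken to stop only on records. Put
$w=\lfloor\sqrt k/2\rfloor$. Remove exactly the objects with $NX_n\le2w^2$,
except for object $\tau$ and up to $2w$ earlier \emph{window objects}. The $j$-th
window object is the first object after the $(j-1)$-th that satisfies
\[
w(2w-j)<NX_n\le w(2w-j+1).
\]
Every window object is a candidate. The best object is left with probability at
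least $P(\tau=B)=\gamma+o(1)$, which exceeds $p$ for large $N$.

With probability $1-O(1/w)$, there are at most $4w^2\le k$ removals, there are
fewer than $2w$ window objects, and $NX_B\le w$. On this event the follower can
win only at moment $\tau$.

Fix a pure strategy. Let $A_n$ be the event that $\tau\ge n$, fewer than $2w$
window objects precede $n$, and the follower is still searching and would accept
a candidate at moment $n$. On $A_n$, the next value falls in the current window
with probability $w/N$, and he then stops. Hence $\sum_nP(A_n)\le N/w$. Also,
\[
P(B=n\mid X_1,\dots,X_{n-1})\le\frac1{N-n+1}.
\]
Treating the last $\delta N$ moments separately, we see that he wins with
probability at most $1/(\delta w)+\delta+O(1/w)$. Now take $\delta=w^{-1/2}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In Ramsey's game a late player cannot compare the objects he sees with those
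already taken. We have shown that this can cost him almost all of his chance of
winning, even when the best object reaches him with probability $e^{-1}$. It
cannot do so at any higher probability, unless the earlier players know more than
relative ranks. Up to the threshold his guaranteed reward is asymptotic to
$C(p)/\sqrt k$. At distance $\eps$ above it, the reward is of order
$k^{-1/2}+\eps/\ln(1/\eps)$.

The constants in Theorem \ref{thm:super} have not been optimized, and the exact
value of $\lim_kv_k(p)$ for $e^{-1}<p<1$ remains open. Our filters coordinate the
earlier players against the follower, so the upper bounds make no claim about
equilibrium play. One could also ask what changes when the follower does not know
the current moment and $k$ grows with $N$, since removals would then distort his
measure of time as well.

\appendix
\section{Proofs of Lemmas \ref{lem:clear} and \ref{lem:decoy}}

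Besides Chernoff's bound for sums of independent indicators, we use two standard
inequalities. A hypergeometric variable based on $m$ draws deviates from its mean
by at least $x$ in a given direction with probability at most $\exp(-2x^2/m)$
(Hoeffding 1963). Suppose that a martingale has increments bounded by $\lambda$
in absolute value, and that its conditional variances sum to at most $V$. Then
the probability that it ever moves a distance $x$ from its initial value is at
most $2\exp(-x^2/(2V+2\lambda x))$ (Freedman 1975).

\begin{proof}[Proof of Lemma \ref{lem:clear}]
Remove object $n\le n_0$ if and only if $n>n_0/k^2$ and
$R_n\le mn/n_0+k^{2/3}$. The number of removals is a sum of independent
indicators with mean at most $m+O(k^{2/3}\ln k)$. By Chernoff's bound, it exceeds
$m+k^{3/4}$ with probability $O(1/k)$.

Consider the best $m$ of the first $n_0$ objects. The probability that any of
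them appears by moment $n_0/k^2$ is at most $m/k^2\le1/k$. Suppose that a given
one appears at moment $n$. Then $R_n-1$ is at most the number of the other $m-1$
that precede it, which is hypergeometric with mean at most $mn/n_0$. For large
$k$, the probability that $R_n>mn/n_0+k^{2/3}$ is therefore at most
$\exp(-k^{1/3})$. A union bound over the $m$ objects completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decoy}]
Define
\[
y(t)=\eta+\int_t^1\frac{\omega(r)^2}{2r^2}\,dr .
\]
Changing the order of integration gives
\begin{equation}\label{eq:area}
ay(a)+\int_a^1y(t)\,dt=\eta+\int_a^1\frac{\omega(r)^2}{2r}\,dr=1-2\eta .
\end{equation}
Apply Lemma \ref{lem:clear} with $m=\lfloor kay(a)\rfloor$. If its conclusion
fails, set $\sigma=n_0$. Otherwise put $Q_{n_0}=m$ and, for $n_0<n\le\sigma$,
proceed as follows.
\begin{description}
\item[1.] If $R_n\le Q_{n-1}-w_n$, remove the object and set $Q_n=Q_{n-1}+1$.
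\item[2.] If $Q_{n-1}-w_n<R_n\le Q_{n-1}$, leave it and set $Q_n=R_n$.
\item[3.] If $R_n>Q_{n-1}$, leave it and set $Q_n=Q_{n-1}$.
\end{description}
Here $\sigma$ is the first $n\ge n_0$ for which
\[
\left|\frac{NQ_n}{n+1}-ky(n/N)\right|>\frac{\eta k}2,
\]
with $\sigma=\infty$ if there is none. Nothing is removed after moment $\sigma$.

For $n_0<n\le\sigma$, the number $Q_{n-1}$ lies between two positive multiples of
$k$, while $w_n=O(\sqrt k)$. Thus $w_n<Q_{n-1}\le n$. By induction, the best
$Q_n-1$ of the first $n$ objects have all been removed. Hence a record falls
under case 1, while case 2 has probability $w_n/n$ and produces a decoy. This
proves a).

For these $n$ we also have
\[
E[Q_n-Q_{n-1}\mid\F_{n-1}]=\frac1n\left(Q_{n-1}-\frac{w_n(w_n+1)}2\right).
\]
It follows that
\[
\frac{NQ_n}{n+1}+N\sum_{j=n_0+1}^n\frac{w_j(w_j+1)}{2j(j+1)},
\]
stopped at $\sigma$, is a martingale. Its initial value is $ky(a)+O(1)$, and its
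second term equals $k\,(y(a)-y(n/N))+O(\sqrt k)$. So, for large $k$, the event
$\sigma\le N$ requires the martingale to move by at least $\eta k/4$.

The increments of the martingale are $O(\sqrt k)$. Each conditional variance is
at most
\[
\frac{N^2}{n^2}\cdot\frac{Q_{n-1}+w_n^3}n=O(k^{3/2}/N).
\]
By Freedman's inequality, such a move has probability exponentially small in
$\sqrt k$.

Finally, every object removed after moment $n_0$ satisfies
\[
R_n\le\frac{kn}N\left(y\Big(\frac{n-1}N\Big)+\frac\eta2\right).
\]
The number of moments $n>n_0$ with this property is a sum of independent
indicators with mean at most $k\big(\int_a^1y(t)\,dt+\eta/2\big)+o(1)$. Apply
Chernoff's bound, add the removals from Lemma \ref{lem:clear}, and use
\eqref{eq:area}. With probability $1-O(1/k)$, the total number of removals is at
most $(1-\eta)k$. This proves b).
\end{proof}

\section*{References}
\begingroup
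\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bradac D, Gupta A, Singla S, Zuzic G (2020) Robust algorithms for the secretary
problem. In: Proceedings of ITCS 2020.

Bruss FT (2003) A note on bounds for the odds theorem of optimal stopping. Ann
Probab 31:1859--1861.

Bruss FT, Robertson JB (1991) `Wald's lemma' for sums of order statistics of
i.i.d.\ random variables. Adv Appl Probab 23:612--623.

Buchbinder N, Jain K, Singh M (2014) Secretary problems via linear programming.
Math Oper Res 39:190--206.

Coffman EG, Flatto L, Weber RR (1987) Optimal selection of stochastic intervals
under a sum constraint. Adv Appl Probab 19:454--473.

Enns EG, Ferenstein EZ (1987) On a multi-person time-sequential game with
priorities. Sequential Anal 6:239--256.

Ezra T, Feldman M, Kupfer R (2021) On a competitive secretary problem with
deferred selections. In: Proceedings of IJCAI 2021. arXiv:2007.07216.

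Freedman DA (1975) On tail probabilities for martingales. Ann Probab 3:100--118.

Gilbert JP, Mosteller F (1966) Recognizing the maximum of a sequence. J Amer
Statist Assoc 61:35--73.

Hahn N, Hoefer M, Smorodinsky R (2022) The secretary recommendation problem.
Games Econ Behav 134:199--228.

Hill TP, Krengel U (1991) Minimax-optimal stop rules and distributions in
secretary problems. Ann Probab 19:342--353.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables.
J Amer Statist Assoc 58:13--30.

Karlin A, Lei E (2015) On a competitive secretary problem. In: Proceedings of
AAAI 2015.

Peng P, Steele JM (2016) Sequential selection of a monotone subsequence from a
random permutation. Proc Amer Math Soc 144. arXiv:1509.04617.

Ramsey DM (2024) A Stackelberg game based on the secretary problem: optimal
response is history dependent. arXiv:2409.04153.

Samuels SM (1991) Secretary problems. In: Ghosh BK, Sen PK (eds) Handbook of
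Sequential Analysis. Marcel Dekker, New York.

Samuels SM, Steele JM (1981) Optimal sequential selection of a monotone sequence
from a random sample. Ann Probab 9:937--947.

Skarupski M, Szajowski K (2023), as described in Section 1 of Ramsey (2024).

Smith MH (1975) A secretary problem with uncertain employment. J Appl Probab
12:620--624.

Tamaki M (1991) A secretary problem with uncertain employment and best choice of
available candidates. Oper Res 39:274--284.
\endgroup

\end{document}
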